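# Mutual Benefits Without Enforcement in Privacy-Sensitive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), privacy noise is added on the client's side, where the server cannot observe it. A protocol that benefits everyone when it is followed can therefore collapse, because each client prefers to send a plausible fake and still collect the model. We determine when collaboration survives as a Nash equilibrium, without payments or verification. For Gaussian mean estimation in any dimension, we give a necessary and sufficient condition that is tight up to an absolute constant and covers all interactive protocols and all client strategies. If $N_0$ identical clients are needed under enforcement, then order $N_0+N_0^2/A$ are needed without it, where $A$ measures the prior uncertainty about the model. A one-round audit attains this bound and makes the Gaussian mechanism the unique best response. We also determine the optimal server accuracy and the cost of not knowing the clients' preferences. Finally, the best loss that can be guaranteed to all $N$ clients decays as $N^{-1/3}$ up to a logarithm, against $N^{-1/2}$ under enforcement.

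## 1 INTRODUCTION

Data owners join a federation to obtain a better model, and they pay for it with privacy. Tsoy et al. (2024) asked when this exchange can benefit everyone. For mean estimation with Gaussian noise, they showed that it can exactly when $\sum_i\zeta_i>1$, where $\zeta_i\in(0,1)$ measures how much client $i$ values accuracy relative to privacy.

That analysis offers a client two options: follow the protocol or leave. A real client can also stay and secretly reveal less. In the mean estimation protocol above, a client's error does not depend on its own message, so sending pure noise is a dominant strategy. A cryptographic proof that the noise was sampled correctly does not solve the problem, since the client can alter its input.

The server can respond by comparing messages and withholding accuracy from clients who look uninformative. Privacy limits this response. A strongly private message is, by design, hard to distinguish from one produced without any data. The server's only reward is a model built from the same weak messages. It is thus unclear when any protocol can sustain collaboration.

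**Contributions** We answer this question for $d$-dimensional Gaussian mean estimation. Let $\omega_i$ be client $i$'s normalized preference for accuracy. Let $A$ be $d$ times the ratio of the prior variance to the variance of a local sample mean.

- **Feasibility.** A mutually beneficial equilibrium exists if and only if, up to an absolute constant,
$$\sum_{i=1}^N\min\{1,\ \omega_i,\ A\omega_i^2\}\gtrsim 1$$
(Theorem 1). The third term is absent under enforcement. For bounded $A$, it squares the required number of clients. As $d\to\infty$, the enforced threshold is recovered exactly (Theorem 2).
- **General utilities.** Under enforcement, enough clients always make collaboration feasible. Without it, no number of clients suffices once the marginal cost of privacy exceeds an explicit level (Theorem 3).
- **Optimal protocols.** We find the best guarantee on client loss up to a logarithm (Theorem 4). We find the best server accuracy up to a constant, with the exact constant in a privacy-sensitive limit (Theorem 5). Not knowing the preferences costs a factor $\Theta(\log 2A)$ in accuracy (Theorem 6).

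The impossibility results allow any number of rounds and arbitrary messages. The constructions use one round and are exact equilibria against arbitrary deviations.

## 2 RELATED WORK

**Privacy-Related Incentives in FL** We adopt the utilities of Tsoy et al. (2024), who impose participation constraints on prescribed noise levels. Bassily et al. (2026) let clients choose their privacy levels and study the stable coalitions. They find that fixing the level centrally restores efficiency up to constants. Both works assume that the chosen mechanism is run faithfully on the true data. We remove that assumption.

**Paying for Unverifiable Private Data** Ghosh et al. (2014) use payments to elicit unverifiable bits for a trusted analyst. Hong and Duan (2023) use prices to control the scale of Gaussian noise in FL. The closest precursor of our converse is Wang et al. (2016). For a binary state and one-bit signals, they use a first-order condition to bound the necessary payment in terms of the marginal privacy cost. They also show that informative best responses are randomized responses. Our converse uses a first-order condition too, together with the observation of McSherry and Talwar (2007) that privacy limits the effect of misreporting. In our setting the reward is bounded, it depends on what the other clients reveal, and its value depends on how the recipient decodes it. These features produce the feasibility threshold.

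**Accuracy as a Reward** Karimireddy et al. (2022) and Dorner et al. (2023) create incentives by degrading the returned model, and Xu et al. (2021) base such rewards on cosine similarity. Chen et al. (2023) allow arbitrary fabrication in normal mean estimation with sampling costs, and come within a factor of two of the social optimum. They evaluate the worst-case risk over the mean, so a client has no prior from which to fabricate. With a prior and privacy costs, we show that no constant factor is possible for the critical mass or for the worst client's loss. We borrow their idea of releasing the validation statistic and putting only the remaining information at stake. Comparing a report with a true peer signal and a decoy is an idea from peer prediction (Dasgupta and Ghosh, 2013).

**Accuracy-Privacy Trade-off** Information inequalities are standard tools for private estimation (Barnes et al., 2020; Nikolov and Tang, 2023; Cai et al., 2024). Lemma 1 is a bound of this type, in the finite-difference form of Bobrovsky and Zakai (1976). Lemma 3 is related to the theory of optimal private tests (Awan and Vadhan, 2023).

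## 3 GENERAL FRAMEWORK

We combine the Bayesian data model of Tsoy et al. (2024) with their differential privacy (DP) cost. The target is $\mu\sim\mathcal N(0,I_d/\tau)$. Given $\mu$, each of $N\ge2$ clients holds a dataset $D_i$ of $n$ independent records $x_i^j\sim\mathcal N(\mu,\sigma^2I_d)$, with mean $\bar x_i$. Put $\rho=n/\sigma^2$. We assume $0<\tau\le\rho$, so the prior is no more informative than one dataset.

### 3.1 Federated Learning Protocol

A *protocol* is a randomized program to which the server commits. The server has no data. It exchanges messages with each client over a separate channel for finitely many rounds. Messages lie in standard Borel spaces, and there are no payments.

A *strategy* of client $i$ is any randomized rule that produces its messages from $D_i$ and its conversation so far. Let $T_i$ be its whole conversation, and let $T=(T_1,\dots,T_N)$. For a fixed protocol and strategy profile, $K(\cdot\mid D)$ denotes the law of $T$ given $D=(D_1,\dots,D_N)$.

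### 3.2 Clients' Evaluations

Each client makes the best use of what it sees, so
$$\mathrm{err}_i^2=\mathbb E\|\mu-\mathbb E[\mu\mid D_i,T_i]\|^2 .$$

We need a privacy loss that is defined for every strategy. We use Gaussian DP (Dong et al., 2022), scaled by the size of the change as in metric privacy (Chatzikokolakis et al., 2013). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $Q\approx_tQ'$ if $Q'(E)\le\Phi(\Phi^{-1}(Q(E))+t)$ for all events $E$.

**Definition 1.** The *rate* $\ell_i\in[0,\infty]$ of client $i$ is the least $\ell$ such that, for all $D_i,\tilde D_i,D_{-i}$,
$$K(\cdot\mid D_i,D_{-i})\approx_t K(\cdot\mid \tilde D_i,D_{-i}),\qquad t=\frac{\ell}{n}\sum_{j=1}^n\|x_i^j-\tilde x_i^j\|.$$
Its privacy loss is $\mathrm{leak}_i=\kappa\ell_i$, for a fixed $\kappa>0$.

Changing one record by at most $B$ is thus protected by $(B\ell_i/n)$-Gaussian DP. The Gaussian mechanism $\bar x_i+\mathcal N(0,\alpha_i^2I_d)$ has rate $1/\alpha_i$. Its leak is $\kappa/\alpha_i$, as in Tsoy et al. (2024).

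### 3.3 Clients' Utilities and Rationality

Client $i$ has utility $u_i=-\mathrm{leak}_i^2-\lambda_i\,\mathrm{err}_i^2$, with $\lambda_i>0$.

**Definition 2.** An *equilibrium* is a protocol with a strategy profile in which no client can raise its utility by changing its own strategy. It is *trivial* if all rates are zero. It is *mutually beneficial* if every client is strictly better off than when training alone.

Define
$$\omega_i=\frac{\lambda_id}{\kappa^2\rho^2},\qquad A=\frac{d\rho}{\tau}\ge1 .$$
From now on we rescale the data so that $\rho=1$. Then $\tau\in(0,1]$, $A=d/\tau$, and client $i$ minimizes the *loss*
$$L_i=\frac{\ell_i^2}{\omega_i}+e_i,\qquad e_i=\frac{\mathrm{err}_i^2}{d}.$$
Training alone gives loss $1/(1+\tau)$. We call $g_i=1/(1+\tau)-e_i$ the accuracy gain. A client can always send messages that ignore its data. Hence every equilibrium satisfies the participation constraints
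$$\ell_i^2\le\omega_ig_i. \tag{1}$$

### 3.4 Server's Objectives

Among equilibria, the server may minimize the largest client loss (Section 5). It may instead minimize its own error $e_{\mathrm{srv}}=\mathbb E\|\mu-\mathbb E[\mu\mid T]\|^2/d$ (Section 6).

## 4 FEASIBILITY OF COLLABORATION

### 4.1 Feasibility of Mean Estimation

**Accuracy Loss** Define
$$\beta_i=\frac{\ell_i^2}{1+\ell_i^2},\qquad \Gamma=\sum_i\beta_i,\qquad\gamma_i=\Gamma-\beta_i .$$

**Lemma 1** (Proof in B.1). *For every protocol and every profile with finite rates, $e_i\ge1/(1+\tau+\gamma_i)$ and $e_{\mathrm{srv}}\ge1/(\tau+\Gamma)$.*

Equality holds when all clients use Gaussian mechanisms and the server shares all messages. We call this the *enforced Gaussian protocol*.

**Privacy Loss** The next lemma limits what any protocol can take from a client that quietly lowers its rate. Put
$$H=\frac{\mathbb E\|\mu\|}{\sqrt{2\pi}},\qquad\text{so that}\qquad \frac{\sqrt A}{\pi}\le H\le\sqrt{\frac{A}{2\pi}} .$$

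**Lemma 2** (Proof in B.2). *Fix a protocol and a profile with finite rates. As $h\downarrow0$, client $i$ has a deviation with rate at most $(1-h)\ell_i$ and error at most $e_i+h\ell_iB_i+o(h)$, where*
$$B_i=\min\Big\{\sqrt{Ag_i},\ \ \frac{H}{\sqrt{1+\tau}},\ \ 8\sqrt A\,e_i\ln\frac7{e_i}\Big\}.$$
*Consequently, every equilibrium satisfies*
$$\ell_i\le\omega_iB_i/2. \tag{2}$$

The deviation runs the prescribed strategy on data shrunk toward the prior mean. Constraint (1) allows a rate of order $\sqrt{\omega_i}$. For small $\omega_i$, constraint (2) allows only order $\omega_i$.

**The Audit** Our protocol tests whether a message is closer to a prediction made from the other messages than to a decoy.

> **Algorithm 1: Decoy audit.** The parameters are $0<a<b$ and $r_i\in(-1,1)$.
>
> Each client sends $m_i\in\mathbb R^d$ and a weight $\hat\beta_i\in[0,1]$. For each $i$, the server does the following with fresh noise.
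>
> 1. Put $\hat\gamma=\sum_{j\ne i}\hat\beta_j$. If $\hat\gamma<b$, send nothing to client $i$.
> 2. Form $Y^b=\hat\gamma^{-1}\sum_{j\ne i}\hat\beta_jm_j+\mathcal N(0,(b^{-1}-\hat\gamma^{-1})I)$.
> 3. Form the coarser estimate $Y^a=Y^b+\mathcal N(0,(a^{-1}-b^{-1})I)$.
> 4. Put $P=\frac a{a+\tau}Y^a$. Draw the decoy $P'=r_iP+\mathcal N\big(0,\frac{(1-r_i^2)a}{\tau(a+\tau)}I\big)$.
> 5. Send $Y^a$ to client $i$. If $\|m_i-P\|<\|m_i-P'\|$, also send $Y^b$.

Let $\xi$ be the norm of a $\mathcal N(0,I_d/d)$ vector, and define
$$V=\frac1{1+\tau+a}-\frac1{1+\tau+b},\qquad s^2=1+\frac1{a+\tau},\qquad \delta^2=\frac{(1-r_i)\,aA}{2(a+\tau)},$$
$$\Pi(\ell)=\mathbb E\,\Phi\Big(\frac{\delta\xi\ell}{\sqrt{1+s^2\ell^2}}\Big).$$

**Lemma 3** (Proof in B.3). *Suppose the clients $j\ne i$ use Gaussian mechanisms and report $\hat\beta_j=\beta_j$, and that $\gamma_i\ge b$. Then every strategy of client $i$ with rate $\ell<\infty$ satisfies*
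$$e_i\ge\frac1{1+\tau+a}-V\,\Pi(\ell).$$
*For $\ell>0$, equality holds if and only if the law of $m_i$ given $\bar x_i$ is almost surely $\mathcal N(\bar x_i,\ell^{-2}I)$.*

The client's search over all mechanisms therefore reduces to choosing one number. The Gaussian mechanism is optimal because it gives the best private test for every pair $\{P,P'\}$ simultaneously.

**Participation Incentives** Define
$$w_i=\min\Big\{\omega_i,\frac{A\omega_i^2}4\Big\},\qquad\psi_i=\frac{w_i}{w_i+(1+\tau)^2},\qquad\Psi=\sum_{i=1}^N\psi_i .$$

**Theorem 1** (Proof in B.4). *The following hold for all $N$, $d$, $\tau$ and $\omega_1,\dots,\omega_N$.*

*(a) If $\Psi\le1$, every equilibrium of every protocol is trivial.*

*(b) If $\Psi\ge5\cdot10^4$, Algorithm 1 with suitable parameters has a mutually beneficial equilibrium in which all clients use Gaussian mechanisms.*

We have not optimized the constant. For identical clients, the smallest viable federation has size
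$$\Theta\Big(1+\frac1\omega+\frac1{A\omega^2}\Big).$$
The first two terms are the size needed under enforcement. The third is the cost of distinguishing real messages from fakes, and it dominates when $\omega\lesssim1/A$. In particular, better public knowledge of $\mu$ makes collaboration harder to sustain, because it makes fakes more convincing.

### 4.2 Feasibility in High Dimension

Put $\zeta_i=\omega_i/(\omega_i+(1+\tau)^2)$. For $d=1$ and $\tau\to0$, this is the coefficient of Tsoy et al. (2024).

**Theorem 2** (Proof in B.5). *Fix $N$, $\tau$ and $\omega_1,\dots,\omega_N$. Suppose the enforced Gaussian protocol with rates $t_1,\dots,t_N>0$ strictly benefits every client. Then, for every $\eta>0$ and all large $d$, some mutually beneficial equilibrium has client losses and server error at most $\eta$ above those of that protocol.*

*In particular, a mutually beneficial equilibrium exists for all large $d$ if and only if $\sum_i\zeta_i>1$.*

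By Lemma 1, no protocol improves on the enforced Gaussian protocol at the same rates. Enforcement therefore has no value in this limit. Unlike in Theorem 1, best responses here are not unique. The server audits only some coordinates, and the client is indifferent about revealing the rest at no higher rate.

### 4.3 Limit Results for General Utility

Tsoy et al. (2024) prove that, for a broad class of utilities, enforced collaboration becomes feasible as $N\to\infty$. This can fail in equilibrium. Let every client have loss $\mathrm{cost}(\ell_i)+e_i$, where $\mathrm{cost}:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\mathrm{cost}(0)=0$. This includes linear costs, as used by Ghosh and Roth (2011) and Bassily et al. (2026).

**Theorem 3** (Proof in B.6). *If $\mathrm{cost}'(0)\ge H$, every equilibrium is trivial, for every $N$. If $\mathrm{cost}'(0)<H/40$, a mutually beneficial equilibrium exists for all large $N$. For each $\eta>0$, the factor $1/40$ can be replaced by $1-\eta$ when $\tau\le\tau_0(\eta)$.*

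A cruder form of both obstructions holds for any learning task under standard DP.

**Proposition 1** (Proof in B.7). *Let an unknown state and datasets of $n$ records each have any joint prior. Let each client choose an output with a task loss in $[0,1]$. Let $\varepsilon_i$ be the pure DP parameter, or the Gaussian DP parameter, of $T$ under arbitrary replacement of one record of $D_i$.*

*(a) With utilities $-\varepsilon_i^2-\lambda_i\mathbb E[\text{task loss}]$, every equilibrium has $\varepsilon_i\le n\lambda_i/2$. No client improves on its best stand-alone task loss by more than $\frac{n^2}4(\sum_i\lambda_i^2)^{1/2}$.*

*(b) With utilities $-\varepsilon_i-\lambda_i\mathbb E[\text{task loss}]$, every equilibrium has $\varepsilon_i=0$ whenever $n\lambda_i<2$.*

## 5 OPTIMAL PROTOCOLS FOR UTILITY

We return to quadratic costs and take symmetric preferences $\omega_i=\omega$. Let $L^*$ be the infimum of $\max_iL_i$ over all equilibria, and put $M=NA\omega^2$.

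**Theorem 4** (Proof in B.8). *There are absolute constants $c,C>0$ such that*
$$c\min\Big\{1,\ \frac1N+\frac1{\sqrt{N\omega}}+\frac1{(M\ln^2(2+M))^{1/3}}\Big\}\le L^*\le C\min\Big\{1,\ \frac1N+\frac1{\sqrt{N\omega}}+\frac1{M^{1/3}}\Big\}.$$

Under enforcement, the optimal noise grows with $N$ and the loss decays as $N^{-1/2}$ (Tsoy et al., 2024). Noisier messages are harder to audit, so honest clients often fail the audit and lose accuracy. Theorem 4 shows that every protocol suffers such a loss, and that it changes the exponent to $1/3$.

## 6 OPTIMAL PROTOCOLS FOR ACCURACY

**Known Preferences** Tsoy et al. (2024) study the server's accuracy by simulation. Let $e^*_{\mathrm{srv}}$ be the infimum of $e_{\mathrm{srv}}$ over all equilibria.

**Theorem 5** (Proof in B.9). *If $\Psi\ge5\cdot10^4$, then $1/(3\Psi)\le e^*_{\mathrm{srv}}\le10001/\Psi$. Along any sequence of instances with $\tau\to0$, $A\max_i\omega_i\to0$ and $\Psi\to\infty$,*
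$$e^*_{\mathrm{srv}}=(1+o(1))\,\frac{8\pi}{(\mathbb E\|\mu\|)^2\sum_i\omega_i^2}.$$
*Mutually beneficial equilibria of Algorithm 1 attain both upper bounds.*

For many privacy-sensitive clients and a weak prior, no interactive protocol beats the decoy audit, even in the leading constant.

**Unknown Preferences** An *oblivious scheme* consists of one protocol and, for each client, a map from its own $\omega_i$ to a strategy. It may depend on $N$, $d$ and $\tau$. It is *valid above $\Psi_0$* if the prescribed profile is an equilibrium for every preference vector with $\Psi\ge\Psi_0$. No party then needs to know another party's preference.

**Theorem 6** (Proof in B.10). *Let $J=1+\lceil\log_2\sqrt A\rceil$.*

*(a) Some oblivious scheme is valid above $2\cdot10^5J$. On all preference vectors above this level, it is mutually beneficial and has $e_{\mathrm{srv}}\le40001J/\Psi$.*

*(b) Suppose an oblivious scheme is valid above $\Psi_0$, and $N\ge17A\max\{\Psi_0,\ln A\}$. Then $e_{\mathrm{srv}}\ge\ln A/(18\Psi)$ for some preference vector with $\Psi\ge\Psi_0$.*

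The cost of unknown preferences therefore grows neither with the number of clients nor with the range of their preferences.

## 7 DISCUSSION

We characterized when accuracy alone can sustain private collaboration. The answer depends on the prior uncertainty $A$, which does not appear in the enforced threshold. Clients with $\omega_i\gtrsim1/A$ can be induced to contribute as much as under enforcement, up to a constant. For the remaining clients, the contribution is quadratic in $\omega_i$.

**Future work** Our matching bounds use Gaussian data and the metric form of Gaussian DP. For other tasks and privacy notions we prove only Proposition 1, and matching constructions remain open. So do the exact constant in Theorem 1 and the logarithm in Theorem 4. Finally, a trivial equilibrium always coexists with the ones we construct, and we do not treat equilibrium selection or collusion.

# Supplementary Material

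Appendix A collects the standard facts that we use. Appendix B proves all results.

## A BACKGROUND

**Gaussian differential privacy** We use the following facts (Dong et al., 2022). The relation $\approx_t$ is symmetric and is preserved by post-processing. It is also preserved by common mixtures, since $p\mapsto\Phi(\Phi^{-1}(p)+t)$ is concave. Independent releases with parameters $t_1$ and $t_2$ compose to $\sqrt{t_1^2+t_2^2}$.

By Blackwell's theorem, $Q\approx_tQ'$ implies that one Markov kernel maps $\mathcal N(0,1)$ to $Q$ and $\mathcal N(t,1)$ to $Q'$. Hence $R=dQ'/dQ$ exists. For convex $f$ and $G\sim\mathcal N(0,1)$,
$$\mathbb E_Qf(R)\le\mathbb Ef\big(\exp(tG-t^2/2)\big). \tag{3}$$
In particular,
$$\mathbb E_Q(R-1)^2\le\exp(t^2)-1,\qquad\mathbb E_Q(1-R)_+\le t/\sqrt{2\pi}. \tag{4}$$

**Rectangle property** Suppose all rates are finite. Then all the laws $K(\cdot\mid D)$ are mutually absolutely continuous, and
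$$\frac{dK(\cdot\mid\tilde D_i,D_{-i})}{dK(\cdot\mid D_i,D_{-i})}=\Lambda_i(T_i;D_i,\tilde D_i) \tag{5}$$
for a measurable function $\Lambda_i$ that does not involve $D_{-i}$ or the other conversations (cf. Bar-Yossef et al., 2004).

To see this, describe each party by the conditional law of its next message given its input and its past view. The two transcript laws then differ only in client $i$'s kernels. The function $\Lambda_i$ is the product over rounds of the densities of their absolutely continuous parts. Applying (5) repeatedly shows that changing several datasets multiplies the corresponding factors.

It follows that $(\mu,D,T)$ has density $p(\mu)\prod_kp(D_k\mid\mu)\Lambda_k(T_k;0,D_k)$ with respect to Lebesgue measure times $K(\cdot\mid0)$. In the posterior of $\mu$ given $(D_i,T_i)$, the factor $\Lambda_i$ cancels. Since $\bar x_i$ is sufficient,
$$\mathbb E[\mu\mid D_i,T_i]\ \text{ is a function of }(\bar x_i,T_i). \tag{6}$$

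## B PROOFS

### B.1 Proof of Lemma 1

Fix a coordinate vector $v$. Put $\theta_k=1/(1+\ell_k^2)$, except that $\theta_i=0$ when we bound client $i$'s error. Let $\hat\mu$ be the estimate in question, and let $U=\langle v,\mu-\hat\mu\rangle$.

We compare the law of $(\mu,D,T)$ with translated versions of itself. Let $F_0$ be the likelihood ratio obtained by translating only $\mu$, by $hv$. Let $F_k$ be the one obtained by translating only the records of $D_k$, by $h\theta_kv$. The first translation adds $h$ to $U$, and the others leave $U$ unchanged. Therefore
$$\mathbb E\Big[U\sum_{k=0}^N(F_k-1)\Big]=h. \tag{7}$$

Write $F_0=S_0$ and $F_k=S_kR_k$. Here $S_k$ is the corresponding ratio of Gaussian densities of $(\mu,D)$, and $R_k=\Lambda_k(T_k;D_k,D_k-h\theta_kv)$. Then
$$\sum_{k\ge0}(F_k-1)=\sum_{k\ge0}(S_k-1)+\sum_{k\ge1}(R_k-1)+\sum_{k\ge1}(S_k-1)(R_k-1).$$

- The first sum, divided by $h$, converges in $L^2$ to $\langle v,\tau\mu-\sum_k(1-\theta_k)(\bar x_k-\mu)\rangle$. This limit has second moment $\tau+\sum_k(1-\theta_k)^2$.
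- By (5), both $R_k$ and $R_kR_{k'}$ for $k\ne k'$ have conditional mean one given $(\mu,D)$. So the terms of the second sum are orthogonal to each other and to the first sum. By (4), they have second moments at most $\exp(h^2\theta_k^2\ell_k^2)-1$.
- By the same conditional bound, the third sum has $L^2$ norm $O(h^2)$.

Apply Cauchy–Schwarz to (7) and let $h\to0$. This gives
$$1\le\mathbb EU^2\cdot\Big(\tau+\sum_k\big[(1-\theta_k)^2+\theta_k^2\ell_k^2\big]\Big).$$
The bracket equals $\beta_k$ for $\theta_k=1/(1+\ell_k^2)$, and it equals $1$ for $\theta_k=0$. Averaging over coordinates proves both claims. ∎

### B.2 Proof of Lemma 2

We drop the index $i$ from $\bar x_i$ and $\ell_i$.

**The deviation.** The client draws an independent copy $(z^j)_j$ of its residuals $(x_i^j-\bar x)_j$. It runs its original strategy on the records $(1-h)\bar x+z^j$.

Fix $z$. Two true datasets lead to inputs that differ in every record by $(1-h)$ times the difference of their means. That difference has norm at most $\frac1n\sum_j\|x_i^j-\tilde x_i^j\|$. Mixing over $z$ shows that the new rate is at most $(1-h)\ell$.

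To bound the new error, let the client apply the original estimator (6) to its true $\bar x$ and its new conversation. The true residuals are independent of $(\mu,\bar x,D_{-i})$. Hence $(\mu,\bar x,T)$ has the same law as if the client's input had been $D_i-h\bar x$. Put
$$R=\Lambda_i(T_i;D_i,D_i-h\bar x),\qquad W=\mu-\frac{\bar x}{1+\tau},\qquad Z=\mathbb E[W\mid D_i,T_i].$$
All expectations refer to the original profile. The error increases by at most
$$\Delta_h=d^{-1}\,\mathbb E\big[\|W-Z\|^2(R-1)\big].$$

The vector $W$ is Gaussian and independent of $D_i$. We have $\mathbb E\|W\|^2=d/(1+\tau)$, $\mathbb E\|Z\|^2=dg_i$ and $\mathbb E\|\bar x\|^2=(1+\tau)A$. Given $(\mu,D)$, the ratio $R$ has mean one and satisfies (3) and (4) with $t=h\ell\|\bar x\|$. In particular, $R\in L^2$ for small $h$, while $W$ and $Z$ have all moments.

Now $\mathbb E[\|W\|^2(R-1)]=0$, and $R$ is a function of $(D_i,T_i)$. Expanding the square gives
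$$d\,\Delta_h=\mathbb E\big[\langle W,Z\rangle(1-R)\big]=\mathbb E\big[\|Z\|^2(1-R)\big].$$

**First bound.** By Cauchy–Schwarz and (4),
$$d\,\Delta_h\le\Big(dg_i\cdot\frac d{1+\tau}\cdot\mathbb E\big[\exp(h^2\ell^2\|\bar x\|^2)-1\big]\Big)^{1/2}=d\,h\ell\sqrt{Ag_i}+o(h).$$

**Second bound.** Jensen's inequality gives $\|Z\|^2\le\mathbb E[\|W\|^2\mid D_i,T_i]$. So (4) yields
$$d\,\Delta_h\le\mathbb E\big[\|W\|^2(1-R)_+\big]\le\frac d{1+\tau}\cdot\frac{h\ell\,\mathbb E\|\bar x\|}{\sqrt{2\pi}}=\frac{d\,h\ell H}{\sqrt{1+\tau}}.$$

**Third bound.** Let $F=\|W-Z\|^2/d$ and $q=2\ln(7/e_i)>2$. We have $\|F\|_{L^1}=e_i$ and $\|F\|_{L^2}\le4(\mathbb E\|W\|^4)^{1/2}/d\le7$. Interpolation gives
$$\|F\|_{L^{q/(q-1)}}\le e_i(7/e_i)^{2/q}=\exp(1)\,e_i .$$
By (3) and dominated convergence,
$$\|R-1\|_{L^q}\le h\ell\,\|G\|_{L^q}\,(\mathbb E\|\bar x\|^q)^{1/q}+o(h)\le h\ell\,q\sqrt{2A}+o(h).$$
The last step uses $\|G\|_{L^q}\le\sqrt q$ and Minkowski's inequality for $\|\bar x\|^2$ in $L^{q/2}$. Hölder's inequality and $2\sqrt2\exp(1)<8$ give the third bound.

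The deviation lowers the privacy term of the loss by at least $(2h-h^2)\ell^2/\omega_i$. In equilibrium this is at most $h\ell B_i+o(h)$, which proves (2). ∎

### B.3 Proof of Lemma 3

**The value of passing.** Under the hypotheses, $Y^b$ is a Gaussian observation of $\mu$ with precision $b$, conditionally independent of $D_i$ given $\mu$. The vector $Y^a$ is a degraded copy with precision $a$.

Given $(D_i,Y^a)$, the client's message and the decoy are independent of $(\mu,Y^b)$. So the outcome of the test carries no further information. The posterior variance per coordinate is $1/(1+\tau+b)$ after a pass and $1/(1+\tau+a)$ otherwise. Hence
$$e_i=\frac1{1+\tau+a}-V\Pr(\text{pass}).$$

**The best chance of passing.** The pair $(P,P')$ is exchangeable and has a positive density. Given this pair, $\bar x_i\sim\mathcal N(P,s^2I)$. We denote this density by $f_P$.

Let $Q(\cdot\mid x)$ be the law of $m_i$ given $\bar x_i=x$, obtained by averaging over the residuals. Then $Q(\cdot\mid x)\approx_{\ell\|x-x'\|}Q(\cdot\mid x')$. Also, $m_i$ is independent of $(P,P')$ given $\bar x_i$.

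Let $E$ be the open half-space of points closer to $P$ than to $P'$. Let $x^*$ be the reflection of $x$ in $\partial E$, and let $u(x)$ be the distance from $x$ to $\partial E$. Exchangeability, followed by pairing $x$ with $x^*$, gives
$$
\begin{aligned}
2\Pr(\text{pass})-1&\le\mathbb E\int Q(E\mid x)\,\big(f_P(x)-f_{P'}(x)\big)\,dx\\
&=\mathbb E\int_E\big(Q(E\mid x)-Q(E\mid x^*)\big)\big(f_P(x)-f_{P'}(x)\big)\,dx .
\end{aligned}
$$
The first line is an equality if ties have probability zero. On $E$, the second factor is positive. Since $\|x-x^*\|=2u(x)$, the first factor is at most
$$\max_z\big[\Phi(z+2\ell u(x))-\Phi(z)\big]=2\Phi(\ell u(x))-1 .$$
The Gaussian mechanism attains this value for every $E$ and every $x\in E$. Its pass probability is $\Pi(\ell)$, because $\|P-P'\|/2$ has the law of $\delta\xi$ and $m_i-P\sim\mathcal N(0,(s^2+\ell^{-2})I)$ given $(P,P')$. For $\ell=0$, the display gives $\Pr(\text{pass})\le1/2=\Pi(0)$.

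**Uniqueness.** For $\ell>0$, the maximum is attained only at $z=-\ell u(x)$. Equality therefore forces $Q(\cdot\mid x)$ and $\mathcal N(x,\ell^{-2}I)$ to agree on almost every half-space, for almost every $x$. Their characteristic functions then agree in almost every direction. By continuity, the two laws are equal. ∎

### B.4 Proof of Theorem 1

**(a)** By (1) and (2), every equilibrium satisfies
$$\ell_i^2\le w_ig_i. \tag{8}$$
Lemma 1 gives $g_i\le\gamma_i/(1+\tau)^2$. Thus
$$\beta_i\le\ell_i^2\le\frac{w_i(\Gamma-\beta_i)}{(1+\tau)^2},$$
and the first inequality is strict when $\ell_i>0$. Rearranging gives $\beta_i\le\psi_i\Gamma$, strictly when $\ell_i>0$. In a nontrivial equilibrium, summing over $i$ gives $\Gamma<\Psi\Gamma$. Hence $\Psi>1$.

**Equilibria of Algorithm 1.** The derivative
$$\Pi'(\ell)=\frac{\delta}{(1+s^2\ell^2)^{3/2}}\ \mathbb E\Big[\xi\,\varphi\Big(\frac{\delta\xi\ell}{\sqrt{1+s^2\ell^2}}\Big)\Big] \tag{9}$$
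is positive and decreasing. So $\ell^2/\omega_i-V\Pi(\ell)$ has a unique minimizer $\ell_i^*>0$, which does not depend on the other clients. Moreover, $\ell_i^*\ge\ell$ whenever $2\ell/\omega_i\le V\Pi'(\ell)$.

Suppose these rates give $\gamma_i\ge b$ for all $i$. A client's reported weight does not affect the reply it receives. By Lemma 3, the Gaussian mechanisms with rates $\ell_i^*$ and truthful weights form an equilibrium. It is mutually beneficial, because comparison with $\ell=0$ gives
$$L_i\le\frac1{1+\tau+a}. \tag{10}$$

**The size of the best response.** Take $a\ge1$ and $b=4a$. Then $V\ge1/(6a)$ and $s^2\le2$. Every $\delta\in(0,\sqrt A/2]$ is realized by some $r_i\in[0,1)$.

We have $\mathbb E\xi\ge\sqrt{2/\pi}$, by comparing the Euclidean and $\ell_1$ norms. A Gaussian integral then gives
$$\mathbb E[\xi\varphi(\xi)]=\frac{(1+1/d)^{-(d+1)/2}}{\sqrt{2\pi}}\,\mathbb E\xi\ge\frac1{2\pi}.$$
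Since $12\pi(9/8)^{3/2}<50$, equation (9) yields
$$V\Pi'(\ell)\ge\frac\delta{50a}\qquad\text{for }0\le\ell\le\min\{1/4,\,1/\delta\}. \tag{11}$$

For client $i$, choose
$$z_i=\min\Big\{1,\frac{\omega_i}a,\frac{A\omega_i^2}{4a^2}\Big\},\qquad\delta=\min\Big\{\frac{\sqrt A}2,\frac1{\sqrt{z_i}}\Big\}.$$
Then $\omega_i\delta/a\ge\sqrt{z_i}$. Applying (11) at $\ell=\sqrt{z_i}/100$ gives $\ell_i^*\ge\sqrt{z_i}/100$. Therefore
$$\beta_i\ge z_i/10001. \tag{12}$$

**(b)** Take $a=1$ and $b=4$. Then $z_i\ge\psi_i$, so $\gamma_i\ge(\Psi-1)/10001\ge4$ for every $i$. ∎

### B.5 Proof of Theorem 2

Put $\nu^2=1+1/\tau$ and $c(t)=t\nu/\sqrt{1+t^2\nu^2}$. We first bound how often a private message can be well aligned with the data.

**Lemma 4.** *Let $X\sim\mathcal N(0,\nu^2I_k)$. Let $v$ be drawn from a kernel $q(\cdot\mid X)$ on a finite set of unit vectors, with $q(\cdot\mid x)\approx_{\ell\|x-x'\|}q(\cdot\mid x')$ for all $x,x'$. Put $C=\langle v,X\rangle/\|X\|$. For fixed $t>0$ and $c'\in(c(t),1)$,*
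$$\Pr(C\ge c')\le\ell^2/t^2+o(1)\qquad(k\to\infty),$$
*uniformly over such kernels with $\ell$ bounded.*

*Proof.* Each function $q_v=q(v\mid\cdot)$ is Lipschitz. We discard those that vanish identically. Applying (4) along each coordinate gives $\sum_v\|\nabla q_v\|^2/q_v\le k\ell^2$ almost everywhere.

Fix a smooth $f:\mathbb R\to[0,1]$ that equals $0$ below $c(t)$ and $1$ above $c'$. Put $p=\mathbb Ef(C)$. Consider the Lipschitz vector field $F_v(x)=f(C)(\|x\|v-Cx)$, where $C=\langle v,x\rangle/\|x\|$. Direct computation gives
$$\langle F_v,x\rangle=0,\qquad\|F_v\|^2=f(C)^2(1-C^2)\|x\|^2,$$
$$\operatorname{div}F_v=f'(C)(1-C^2)-(k-1)Cf(C).$$

The density of $X$ is radial. Integration by parts therefore gives $\sum_v\mathbb E[q_v\operatorname{div}F_v]=-\sum_v\mathbb E\langle\nabla q_v,F_v\rangle$, with expectations over $X$. We also have $\mathbb E[f(C)^2\|X\|^2]\le k\nu^2(p+\sqrt{2/k})$. By Cauchy–Schwarz,
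$$(k-1)\,c(t)\,p\le\|f'\|_\infty+k\ell\nu\sqrt{(1-c(t)^2)\big(p+\sqrt{2/k}\big)} .$$
Since $\nu\sqrt{1-c(t)^2}/c(t)=1/t$, this gives $p\le(\ell/t)\sqrt p+o(1)$. Hence $p\le\ell^2/t^2+o(1)$. ∎

**Choice of constants.** Let $\gamma_i$ and $g_i$ refer to the enforced protocol, so that $t_i^2/\omega_i<g_i$. Choose $t_i'>t_i$ close to $t_i$, and then $t_i''>t_i'$ close to $t_i'$, so that
$$\frac{t_i''^2}{\omega_i}<\min\Big\{g_i,\ \frac{t_i^2}{\omega_i}+\frac\eta2\Big\},\qquad g_i-\frac{t_i''^2}{\omega_i}>\frac{t_i^2}{t_i'^2}\Big(g_i-\frac{t_i'^2}{\omega_i}\Big). \tag{13}$$
Fix $c_i\in(c(t_i'),c(t_i''))$.

**The protocol.** Give each client its own block of $k=\lfloor\sqrt d\rfloor$ coordinates. Call the other $d-Nk$ coordinates common. Client $i$ sends an element $v_i$ of a fixed finite $(1/k)$-net of the unit sphere of its block. On all coordinates outside its block, it is asked to use the Gaussian mechanism with rate $t_i$.

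The server forms the precision-weighted average of the other clients' Gaussian messages, on block $i$ and on the common coordinates. It always sends client $i$ the block part $Y$. It sends the common part if
$$\langle v_i,Y\rangle\ge c_i\nu\sqrt k/(1+\tau).$$
Suppose the other clients send their Gaussian parts as asked. As in B.3, a strategy of client $i$ with rate $\ell$ then has benefit
$$\frac1{1+\tau}-L_i=g_i\Big(\frac kd+\Big(1-\frac{Nk}d\Big)\Pr(\text{pass})\Big)-\frac{\ell^2}{\omega_i}. \tag{14}$$

**Best responses.** Let $X$ be the block part of $\bar x_i$. Then $Y-X/(1+\tau)$ is isotropic Gaussian noise of fixed variance per coordinate, independent of $D_i$. So the pass probability depends only on the kernel $q$ from $X$ to $v_i$. Averaging over the rest of the data shows that $q$ has rate at most $\ell$ in the sense of Lemma 4.

Expression (14) attains its maximum over such pairs $(\ell,q)$. Indeed, we may restrict to $\ell\le\sqrt{\omega_i}$. The kernels are then uniformly Lipschitz, and their constraints are closed under pointwise limits. Arzelà–Ascoli and dominated convergence give a maximizer $(\ell_i,q_i)$.

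Uniformly over kernels, $(1+\tau)\langle v_i,Y\rangle/(\nu\sqrt k)=C+o(1)$ in probability. Apply Lemma 4 with $t=t_i'$ and $c'\in(c(t_i'),c_i)$. Every pair with $\ell\le t_i$ then has benefit at most
$$\frac{t_i^2}{t_i'^2}\Big(g_i-\frac{t_i'^2}{\omega_i}\Big)+o(1).$$
On the other hand, the client can round the direction of $X+\mathcal N(0,t_i''^{-2}I)$ to the net. Then $C\to c(t_i'')$ in probability, and the benefit is $g_i-t_i''^2/\omega_i-o(1)$. By (13), $\ell_i>t_i$ for large $d$.

**The equilibrium.** Let client $i$ use $q_i$ on its block and, independently, the requested Gaussian mechanism elsewhere. The two parts act on orthogonal coordinates. By composition, the total rate is at most $\max\{\ell_i,t_i\}=\ell_i$. This strategy attains the maximum of (14), so the profile is an exact equilibrium.

By (13), for large $d$ each benefit is positive and at least $g_i-t_i^2/\omega_i-\eta$. On the common coordinates, the server receives the same messages as in the enforced protocol. Its error is therefore larger by at most $Nk/(d\tau)=o(1)$.

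**The threshold.** Suppose $\sum_j\zeta_j>1$, and take rates with $\beta_i=h\zeta_i$ for small $h>0$. Since $\zeta_i(1+\tau)^2/\omega_i=1-\zeta_i$,
$$g_i-\frac{t_i^2}{\omega_i}=\frac h{(1+\tau)^2}\Big(\sum_j\zeta_j-1\Big)+O(h^2)>0 .$$
So the first part of the theorem applies. If $\sum_j\zeta_j\le1$, then $\Psi\le1$, and Theorem 1(a) applies for every $d$. ∎

### B.6 Proof of Theorem 3

Suppose $\ell_i>0$ in an equilibrium. By convexity, the deviation of Lemma 2 saves at least $h\ell_i\,\mathrm{cost}'(0)$. Hence $\mathrm{cost}'(0)\le B_i<H$. This proves the first claim.

Conversely, suppose Algorithm 1 has parameters with $V\Pi'(0)>\mathrm{cost}'(0)$. Then $\mathrm{cost}(\ell)-V\Pi(\ell)$ has a positive minimizer that does not depend on $N$. For large $N$ it gives $\gamma_i\ge b$. As in B.4, we obtain a mutually beneficial equilibrium.

With $a=1$, $b=4$ and $\delta=\sqrt A/2$, inequality (11) gives $V\Pi'(0)\ge\sqrt A/100>H/40$. In general, (9) gives
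$$V\Pi'(0)=HV\sqrt{\frac{(1-r_i)a}{2(a+\tau)}}. \tag{15}$$
Given $\eta$, choose $a$ small, $b$ large and $r_i$ close to $-1$, so that
$$\Big(\frac1{1+a}-\frac1{1+b}\Big)\sqrt{\frac{1-r_i}2}>1-\eta .$$
Then (15) exceeds $(1-\eta)H$ for all small $\tau$ and all $d$. ∎

### B.7 Proof of Proposition 1

By group privacy, replacing all of $D_i$ has privacy parameter $n\varepsilon_i$. Under either notion, this changes the law of $T$ by at most $n\varepsilon_i/2$ in total variation. It also gives Kullback–Leibler divergence at most $(n\varepsilon_i)^2/2$ (Bun and Steinke, 2016; Dong et al., 2022).

Let client $i$ converse using a fixed dummy dataset, and then apply its original output rule with its true data. Its privacy parameter becomes zero. Its expected task loss rises by at most $n\varepsilon_i/2$. Equilibrium thus requires $\varepsilon_i^2\le\lambda_in\varepsilon_i/2$ in (a), and $\varepsilon_i\le\lambda_in\varepsilon_i/2$ in (b). This proves the claims about $\varepsilon_i$.

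Now replace every dataset except $D_j$ by the dummy. By (5), the log-likelihood ratio is a sum of one term per replaced dataset. Its mean under $K(\cdot\mid D)$ is the sum of the divergences for single replacements, which is at most $\sum_i(n\varepsilon_i)^2/2$. In case (a), Pinsker's inequality bounds the total variation by $\frac{n^2}4(\sum_i\lambda_i^2)^{1/2}$. Client $j$ can simulate the modified execution alone, so this bounds its improvement. ∎

### B.8 Proof of Theorem 4

**Upper bound.** Put $a=10^{-5}\min\{N,\sqrt{N\omega},M^{1/3}\}$. A trivial equilibrium shows that $L^*\le1$, which suffices if $a<1$. If $a\ge1$, the choice of $a$ gives $Nz_i\ge10^5a$. By (12),
$$\gamma_i\ge\frac{(N-1)z_i}{10001}\ge4a .$$
The equilibrium of B.4 therefore exists, and (10) gives $L^*\le1/a$.

**Lower bound.** Consider an equilibrium with $L=\max_iL_i\le1/4$. Lemma 1 gives $L\ge1/(2+\Gamma)$, so $L\Gamma\ge1/2$. We bound $\Gamma$ in three ways.

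- Since $\beta_i\le1$, we get $L\ge1/(2N)$.
- Since $\beta_i\le\ell_i^2\le\omega L$, we get $L\ge(2N\omega)^{-1/2}$.
- The function $t\ln(7/t)$ increases on $(0,1]$, so (2) gives $\ell_i\le4\omega\sqrt A\,L\ln(7/L)$. Hence $32ML^3\ln^2(7/L)\ge1$.

Since $L\ln^2(7/L)\le4$, the last inequality implies $L^2\ge1/(128M)$. Thus $\ln(7/L)=O(\ln(2+M))$. Substituting this back gives $L=\Omega\big((M\ln^2(2+M))^{-1/3}\big)$. ∎

### B.9 Proof of Theorem 5

By (8) and $g_i\le1/(1+\tau)$,
$$\beta_i\le\frac{w_i}{w_i+1+\tau}\le2\psi_i .$$
Lemma 1 gives $e_{\mathrm{srv}}\ge1/(\tau+2\Psi)\ge1/(3\Psi)$. The equilibrium of Theorem 1(b) has $e_{\mathrm{srv}}=1/(\tau+\Gamma)$ with $\Gamma\ge\Psi/10001$. This proves the first claim.

For the limit, put $\Gamma_0=H^2\sum_i\omega_i^2/4$. Then $\Gamma_0\ge\Psi/\pi^2\to\infty$. By (2), every equilibrium has $\Gamma\le\Gamma_0$. Lemma 1 gives $e^*_{\mathrm{srv}}\ge(1-o(1))/\Gamma_0$.

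For the other direction, fix $\eta$ and choose $a,b,r_i$ as at the end of B.6. For $\ell\le\omega_iH/2$, both $\ell$ and $\delta\ell$ are at most $A\omega_i$, which tends to zero uniformly in $i$. Also, $s^2\le1+1/a$, and $\mathbb E\xi^3$ is bounded uniformly in $d$. Using $\varphi(t)\ge\varphi(0)(1-t^2/2)$ in (9), we get $\Pi'(\ell)=(1-o(1))\Pi'(0)$ on this range. Therefore
$$\ell_i^*\ge(1-\eta-o(1))\,\omega_iH/2,\qquad\Gamma\ge\big((1-\eta)^2-o(1)\big)\Gamma_0 .$$
Eventually $\gamma_i\ge\Gamma-1\ge b$, so these rates form a mutually beneficial equilibrium. Letting $\eta\to0$ gives $e^*_{\mathrm{srv}}=(1+o(1))/\Gamma_0$, which is the stated formula. ∎

### B.10 Proof of Theorem 6

**(a)** Use Algorithm 1 with $a=1$ and $b=4$. The server draws $\delta$ privately from the values $\delta_j=2^{-j}\sqrt A$, $j=1,\dots,J$. Each value has probability $1/(2J)$, and $\delta_1$ has an additional probability $1/2$.

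The Gaussian mechanism is optimal for every $\delta$. So Lemma 3 and the equilibrium construction of B.4 hold with $\Pi$ replaced by its average $\bar\Pi$. The resulting rate $\ell_i^*$ depends only on $\omega_i$.

Put $\ell=\sqrt{\psi_i/J}/200$. There are two cases.

- If $\delta_1\le1/\ell$, then (11) gives $V\bar\Pi'(\ell)\ge\sqrt A/200\ge2\ell/\omega_i$, because $\psi_i\le A\omega_i^2/4$.
- Otherwise, since $\delta_J\le1/2$, some $\delta_j$ lies in $(1/(2\ell),1/\ell]$. Then (11) gives $V\bar\Pi'(\ell)\ge1/(200J\ell)\ge2\ell/\omega_i$, because $\psi_i\le\omega_i$.

In both cases $\ell_i^*\ge\ell$, so $\beta_i\ge\psi_i/(40001J)$. If $\Psi\ge2\cdot10^5J$, then $\gamma_i\ge4$ for all $i$. The profile is then a mutually beneficial equilibrium with $e_{\mathrm{srv}}\le1/\Gamma\le40001J/\Psi$.

**(b)** We use a discrete form of the envelope argument of Myerson (1981). Restrict the preferences to $\omega_i=1/j$ with $j\in\{1,\dots,\lfloor A\rfloor\}$. Type $j$ has $w_i\ge1/(4j)$, and hence $\psi_i\ge1/(17j)$. Every such vector has $\Psi\ge N/(17A)\ge\max\{\Psi_0,\ln A\}$, so the scheme prescribes an equilibrium on it.

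Fix a client and the types of the others. Let $\ell(j)$ and $L(j)$ be its rate and loss when it has type $j$. Type $j-1$ can use the strategy of type $j$, so $L(j-1)\le L(j)-\ell(j)^2$. Also, $L(1)\ge\ell(1)^2$ and $L(\lfloor A\rfloor)\le1$. Summing gives
$$\sum_j\ell(j)^2\le1,\qquad\text{whereas}\qquad\sum_j\frac1{17j}\ge\frac{\ln A}{17}.$$
Average over independent uniform types and sum over the clients. Some preference vector then satisfies $\Gamma\ln A\le17\Psi$. For this vector, $(\tau+\Gamma)\ln A\le18\Psi$, and Lemma 1 completes the proof. ∎
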